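\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{On the collective non-orthogonality of resonance states in a model for few-channel chaotic scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the angles between the space spanned by all resonance states in a spectral window and the space spanned by the remaining states. We obtain their asymptotics, in probability, for $N\times N$ GOE and GUE Hamiltonians coupled to a fixed number of channels. The windows are discs or half-planes with edges in the bulk, contain of the order of $n\to\infty$ levels, and have boundaries avoiding the outlying broad resonances. Away from perfect coupling, the Petermann factor of the Slater determinant filling the window grows as an explicit power of $n$. With $M_0\ge1$ perfectly coupled channels, its logarithm is asymptotic to $M_0\ln^3n/6\pi^2$ for discs about the band centre with $n\le N^{2/3}$.
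\end{abstract}
\maketitle

Eigenvector overlaps of non-Hermitian random matrices have been studied intensively since the work of Chalker and Mehlig \cite{CM}. In open chaotic systems they govern the excess noise of lasers \cite{Schom}, the response of resonance widths to perturbations \cite{FS12}, and the shape of reflection dips \cite{FO}. A recent review is Ref.~\onlinecite{Rev}.

The standard model is the $N\times N$ effective Hamiltonian
\[
{\cal H}=H-iWW^\dagger,\qquad W=\begin{pmatrix}\hat\gamma^{1/2}\\0\end{pmatrix},\qquad \hat\gamma=\diag(\gamma_1,\dots,\gamma_M)>0 .
\]
Here $H$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density proportional to $\exp[-(\beta N/4)\Tr H^2]$. Its limiting level density is $\nu(E)=\sqrt{4-E^2}/2\pi$. At energy $E$, channel $c$ has renormalised coupling $g_c(E)=(\gamma_c+\gamma_c^{-1})/2\pi\nu(E)$ and transmission coefficient $T_c=2/(g_c+1)$. Perfect coupling, $T_c=1$, occurs for $\gamma_c=1$ and $E=0$. We put $\omega_c=\gamma_c-\gamma_c^{-1}$. For fixed $\gamma_c>1$ there is an outlying broad resonance near $-i\omega_c$.

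Let ${\cal E}_k$ be the eigenvalues of ${\cal H}$, with left and right eigenvectors normalised by $\langle L_k|R_l\rangle=\delta_{kl}$, and let ${\cal O}_{kl}=\langle L_k|L_l\rangle\langle R_l|R_k\rangle$. Fyodorov and Mehlig \cite{FM} related ${\cal O}_{kl}$ to residues of the scattering matrix. For $M=1$ and $\beta=2$ they computed the mean diagonal and off-diagonal overlaps, and integrated both over a spectral window. Fyodorov and Osman \cite{FO} found the distribution of the Petermann factor ${\cal O}_{kk}$ for $M=1$ and $\beta=1,2$. For rank-one subunitary matrices, Dubach \cite{Dub} expressed overlaps of several eigenvectors through the eigenvalues. The asymptotic results in these works concern a fixed number of states at a time.

Here we ask how far \emph{all} the states in a window $D\subset\mathbb C$, taken together, are from being orthogonal to the others. Let $N_D$ be the number of resonances in $D$. With respect to its range and the orthogonal complement of its range, their spectral projector has the form
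\[
P=\sum_{{\cal E}_k\in D}|R_k\rangle\langle L_k|=\begin{pmatrix}1&P_{12}\\0&0\end{pmatrix}.
\]
Let $q_1\ge q_2\ge\dots$ be the singular values of $P_{12}$, padded with zeros. Then $q_j=\cot\theta_j$, where the $\theta_j$ are the principal angles between the span of the states in $D$ and the span of the other states. The non-zero singular values of $P$ are the first $N_D$ of the numbers $\sigma_j=(1+q_j^2)^{1/2}=1/\sin\theta_j$. Consequently, with $k,l$ running over the resonances in $D$,
\begin{equation}\label{def}
K_D:=\det\langle L_k|L_l\rangle\,\det\langle R_k|R_l\rangle=\prod_j\sigma_j^2,\qquad
\sum_{k,l}{\cal O}_{kl}=N_D+\sum_jq_j^2 .
\end{equation}
The quantity $K_D$ is the Petermann factor of the many-fermion state that fills the window. It reduces to ${\cal O}_{kk}$ when $N_D=1$. For $M=1$ one can normalise so that $\langle R_k|R_l\rangle=2i/(\bar{\cal E}_k-{\cal E}_l)$. The determinant identities of Cauchy and Jacobi then give
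\[
K_D=\prod_{{\cal E}_k\in D,\ {\cal E}_l\notin D}\left|\frac{{\cal E}_k-\bar{\cal E}_l}{{\cal E}_k-{\cal E}_l}\right|^2,
\]
which extends the product formula for ${\cal O}_{kk}$ in Ref.~\onlinecite{FM}. Our method does not need this formula and works for any fixed $M$.

The closest relative of our question is Anderson's orthogonality catastrophe \cite{And,GKMO}, which compares the Fermi seas of two Hermitian operators. Its mesoscopic fluctuations were studied in Ref.~\onlinecite{HUB}, and time-dependent dissipative versions in Ref.~\onlinecite{Diss}. Frank and Pushnitski \cite{FP} and Pushnitski \cite{Push} found the spectral densities of the corresponding regularised products and differences of projections. We know of no earlier asymptotic results for $K_D$ or for the angles $\theta_j$.

We consider two kinds of windows. The first is a disc whose diameter is a real interval $[E_-,E_+]$ of length $w$; its \emph{edges} are $E_\pm$. The second is a half-plane $\Re z<E$, with the single edge $E$; in this case we put $w=1$. We write
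\[
n=Nw,\qquad \ell=\ln n .
\]
The window and the couplings may depend on $N$, while $\beta$, $M$ and a constant $\kappa>0$ are fixed. Throughout we assume that
\begin{equation}\label{ass}
n\to\infty,\qquad \kappa\le\gamma_c\le\kappa^{-1},\qquad |E|\le2-\kappa\ \text{ at each edge},\qquad
\dist(-i\omega_c,\partial D)\ge\kappa\,\omega_c .
\end{equation}
The last condition keeps the boundary away from the broad resonances, and is void if $\gamma_c\le1$. A quantity is $O_P(x)$, or $o_P(x)$, if its ratio to $x$ is bounded, or tends to zero, in probability. We write $x_+=\max(x,0)$.

Our first result concerns imperfect coupling.

\medskip\noindent\textbf{Theorem 1.} \emph{Assume (\ref{ass}), and suppose that $g_c(E)\ge1+\kappa$ for every channel $c$ and edge $E$. Let $q_1^0\ge q_2^0\ge\dots$ be the decreasing rearrangement of the numbers}
\[
\frac{1}{\sqrt{g_c(E)^2-1}\;\cosh(\pi^2j/\ln n)},\qquad j\ge1,\quad c=1,\dots,M,\quad E\text{ \emph{an edge}}.
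\]
\emph{Then}
\begin{equation}\label{res1}
\sum_{j\ge1}|q_j-q_j^0|=O_P(1).
\end{equation}
\emph{In particular,}
\begin{align}
\ln K_D&=\alpha\ln n+O_P(1),\qquad \alpha=\sum_{E,c}\Big(\frac{\ln[1-T_c(E)]}{2\pi}\Big)^2,\label{power}\\
\sum_{{\cal E}_k,{\cal E}_l\in D}{\cal O}_{kl}&=N_D+\frac{\ln n}{\pi^2}\sum_{E,c}\frac1{g_c(E)^2-1}+O_P(1).\label{sumrule}
\end{align}

The smallest angle thus stays away from zero, and $K_D$ diverges because of the order of $\ln n$ angles differ appreciably from $\pi/2$. For one channel, each edge contributes to $\alpha$ the square of $-\ln(1-T)/2\pi$. This is the Moldauer--Simonius ratio of the mean width to the mean spacing \cite{MS}. Equation (\ref{sumrule}) says that the off-diagonal overlaps cancel the excess $\sum_k({\cal O}_{kk}-1)$ up to a logarithm, in a typical sample and not only on average. The profile in Theorem 1 is the formal continuation of that in Ref.~\onlinecite{Push} to imaginary phase shifts.

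At perfect coupling $\alpha$ is infinite and a different law appears. To state it, parametrise the upper half of $\partial D$ by hyperbolic arc length,
\begin{equation}\label{arc}
z(t)=E+ie^t\quad\text{(half-plane)},\qquad z(t)=E_-+\frac{w}{1-ie^t}\quad\text{(disc)},\qquad t\in\mathbb R,
\end{equation}
and define
\begin{equation}\label{b}
\lambda_c(z)=|z|+|\omega_c|+(N\Im z)^{-1/2},\qquad b_c(t)=\big(-\ln\lambda_c(z(t))\big)_+ .
\end{equation}

\medskip\noindent\textbf{Theorem 2.} \emph{Assume (\ref{ass}). With probability tending to one, uniformly in $u\ge0$,}
\begin{equation}\label{res2}
\sum_{j\ge1}(\ln\sigma_j-u)_+=\frac1{2\pi^2}\sum_{c=1}^M\int(b_c(t)-u)_+^2\,dt+O(\ell^2\ln\ell),
\end{equation}
\emph{and $\ln\sigma_1\le\max_{c,t}b_c(t)+O(\ln\ell)$.}

\emph{In particular, let the couplings be fixed, with exactly $M_0\ge1$ of them equal to $1$. For a disc centred at $0$ with $1\ll n\le N^{2/3}$,}
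\begin{equation}\label{disc}
\ln K_D=\frac{M_0}{6\pi^2}\ln^3n+O_P(\ell^2\ln\ell),\qquad
\ln\frac1{\sin\theta_j}=\Big(\frac{\ln n}2-\pi\sqrt{\frac{j}{2M_0}}\Big)_++o_P(\ell).
\end{equation}
\emph{For the half-plane $\Re z<0$, provided that all $\gamma_c\le1$,}
\begin{equation}\label{half}
\ln K_D=\frac{M_0}{27\pi^2}\ln^3N+O_P(\ell^2\ln\ell),\qquad
\ln\frac1{\sin\theta_j}=\Big(\frac{\ln N}3-\pi\sqrt{\frac{2j}{3M_0}}\Big)_++o_P(\ell).
\end{equation}
\emph{The errors are uniform in $j\ge1$.}
\medskip

So at perfect coupling $K_D$ grows faster than any power of $n$, and of the order of $\ln^2n$ angles are polynomially small. The leading terms do not depend on $\beta$. Equation (\ref{res2}) also describes the approach to perfect coupling. If the $M_0$ channels in (\ref{disc}) have $\gamma_c=1-n^{-x}$ with $0<x\le1/2$, the factor $1/6$ is replaced by $2x^2-8x^3/3$. In the case (\ref{half}) the profile $b_c$ peaks at $\Im z$ of order $N^{-1/3}$, the scale on which the broad resonance is known to emerge \cite{Out}.

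We now turn to the proofs. The idea is to express $P$ through the inverse scattering matrix along $\partial D$. The link between functions of a dissipative operator and Hankel operators is classical \cite{Sar}. The reduction to a convolution in a logarithmic variable follows Refs.~\onlinecite{FP,Wid}, and root-exponential eigenvalue decay for positive Hankel matrices is due to Widom \cite{Wid}. Our symbol is random, matrix-valued and not positive, and its poles lie close to the contour. We therefore have to control its size and to exclude cancellations. We first derive exact identities, then estimate the scattering matrix, and finally prove the two theorems.

Below, $\langle\cdot\rangle$ is the ensemble average, $s_j$ denotes singular values (defined by min--max), and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $N$. The exponent $p$ depends only on $M$ and may increase from line to line. We use the following standard facts \cite{Ineq}.

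(a) The ordered positive eigenvalues of two self-adjoint trace-class operators, padded with zeros, differ in $l^1$ by at most the trace norm of the difference. The same holds for singular values of general trace-class operators (Lidskii, Mirsky).

(b) The function $X\mapsto\Tr|X|^{1/2}$ is subadditive (Rotfel'd). For $X_1,X_2\ge0$ one has $\|X_1^{1/2}-X_2^{1/2}\|_1\le\Tr|X_1-X_2|^{1/2}$ (Birman--Koplienko--Solomyak, Ando).

(c) The $j$th largest eigenvalue of $X+X^\dagger$ is at most $2s_j(X)$ (Fan--Hoffman). Also $\sum_j\ln(1+s_j(X_1X_2))\le\sum_j\ln(1+s_j(X_1)s_j(X_2))$ (Horn, Weyl).

\medskip\emph{Exact identities.} Almost surely the ${\cal E}_k$ are simple, lie in the open lower half-plane, and avoid $\partial D$. Put
\[
G(z)=(z-{\cal H})^{-1},\quad \tilde G(z)=G(\bar z)^\dagger,\quad S(z)=1-2iW^\dagger G(z)W,\quad \tilde S(z)=S(\bar z)^\dagger .
\]
Since ${\cal H}^\dagger-{\cal H}=2iWW^\dagger$, the resolvent identity gives
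\begin{equation}\label{SS}
\tilde S(\zeta)S(z)=1+2i(z-\zeta)W^\dagger\tilde G(\zeta)G(z)W,\qquad
S(z)\tilde S(\zeta)=1+2i(z-\zeta)W^\dagger G(z)\tilde G(\zeta)W .
\end{equation}
Thus $\tilde S=S^{-1}$, and $S$ is unitary on the real axis and contractive above it. In the same way,
\begin{equation}\label{GG}
W^\dagger\tilde G=S^{-1}W^\dagger G,\qquad G-\tilde G=-2i\,GWS^{-1}W^\dagger G .
\end{equation}
The function $z(t)$ maps the strip $|\Im t|<\pi/2$ conformally onto the upper half-plane. We set $\Theta(t)=S(z(t))$, and regard $\Theta^{\pm1}$ also as bounded multiplication operators on $L^2(\mathbb R;\mathbb C^M)$. Let $\mathsf C$ be convolution with $\mathsf c(t)=[4\pi\cosh(t/2)]^{-1}$. In terms of $\hat k=-i\,d/dt$ we have $\mathsf C=(2\cosh\pi\hat k)^{-1}$.

The non-zero eigenvalues of $Q=i(P-P^\dagger)$ are the non-zero numbers $\pm q_j$. We claim that there are $N\times M$ matrices $A(t)$, $B(t)$ such that
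\begin{gather}
Q=X+X^\dagger,\qquad X=\int A(t)\Theta(t)^{-1}B(t)^\dagger\,dt,\label{Q}\\
\begin{aligned}
A(t)^\dagger A(t')&=\mathsf c(t-t')\,[1-\Theta(t)^\dagger\Theta(t')],\\
B(t)^\dagger B(t')&=\mathsf c(t-t')\,[1-\Theta(t)\Theta(t')^\dagger],
\end{aligned}\qquad
B(t)^\dagger A(t')=\frac{\Theta(t')-\Theta(t)}{4\pi\sinh[(t-t')/2]} .\label{Gram}
\end{gather}
We also claim that
\begin{equation}\label{Hank}
s_j(\mathsf C^{1/2}\Theta^{-1}\mathsf C^{1/2})\le\sigma_j+1 .
\end{equation}

Consider first a half-plane, shifted so that $E=0$. By Cauchy's formula, $P-P^\dagger=(2\pi)^{-1}\int_{\mathbb R}(G-\tilde G)(iy)\,dy$. The contributions of $y>0$ and $y<0$ to $Q$ are mutually adjoint. With $y=e^t$, Eq.~(\ref{GG}) therefore gives (\ref{Q}) for
\[
A(t)=\sqrt{y/\pi}\,G(iy)W,\qquad B(t)=\sqrt{y/\pi}\,G(iy)^\dagger W .
\]
Equations (\ref{Gram}) follow from (\ref{SS}) and from $G(z)-G(z')=(z'-z)G(z)G(z')$.

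For (\ref{Hank}), define maps to and from $L^2(\mathbb R_+;\mathbb C^M)$ by
\[
(U_{\rm out}x)(s)=\sqrt2\,W^\dagger e^{-i{\cal H}s}x,\qquad U_{\rm in}f=\sqrt2\int_0^\infty e^{-i{\cal H}s}Wf(s)\,ds .
\]
Both are contractions, because $\frac d{ds}\|e^{-i{\cal H}s}x\|^2=-2\|W^\dagger e^{-i{\cal H}s}x\|^2$, and likewise for $e^{i{\cal H}^\dagger s}$. The operator $U_{\rm out}PU_{\rm in}$ has kernel $(2\pi)^{-1}\oint S(z)e^{-iz(s+s')}dz$, where the contour encloses the resonances in $D$. Test this kernel against functions in $C_c^\infty(0,\infty)$, whose transforms decay rapidly in the closed lower half-plane. The contour can then be opened into the negative real and negative imaginary half-axes.

By unitarity and Plancherel's theorem, the real half-axis contributes an operator of norm at most $1$. The imaginary half-axis contributes $i{\cal L}^\dagger(\Theta^{-1})^\dagger{\cal L}$, where $({\cal L}f)(t)=\sqrt{y/2\pi}\int_0^\infty e^{-ys}f(s)\,ds$. Since ${\cal L}{\cal L}^\dagger=\mathsf C$, polar decomposition shows that this term has the singular values of $\mathsf C^{1/2}\Theta^{-1}\mathsf C^{1/2}$. As $s_j(P)\le\sigma_j$, we obtain (\ref{Hank}).

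A disc is mapped to $\Re\zeta<0$ by $\zeta=1+w/(E_--z)$. So $P$ is the half-plane projector of ${\cal H}'=1+wG(E_-)$. This matrix satisfies ${\cal H}'^\dagger-{\cal H}'=2iW'W'^\dagger$ with $W'=\sqrt w\,G(E_-)W$. We have $w(\zeta-{\cal H}')^{-1}G(E_-)=(E_--z)G(z)$. Together with (\ref{GG}), this shows that the scattering matrix of ${\cal H}'$ is $S'(\zeta)=S(E_-)^{-1}S(z)$. The constant unitary factor can be absorbed in $B(t)$ and does not affect (\ref{Hank}). This proves the claims.

We write $Af=\int A(t)f(t)\,dt$, and similarly for $B$. Then
\begin{equation}\label{AB}
X=A\Theta^{-1}B^\dagger,\qquad A^\dagger A\le\mathsf C,\qquad B^\dagger B\le\mathsf C,\qquad \mathsf C\le\tfrac12 .
\end{equation}

\emph{Estimates for the scattering matrix.} Let $h$ be the upper left $M\times M$ block of $H$, and let $\mu_j$ be the eigenvalues of the complementary diagonal block. Schur's formula gives
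\begin{equation}\label{F}
S=1-(1+F)^{-1},\qquad F=\frac1{2i}\hat\gamma^{-1/2}(z-h-\Sigma)\hat\gamma^{-1/2}-\frac12,\qquad
\Sigma=\frac1N\sum_j\tau_j\xi_j\xi_j^\dagger .
\end{equation}
Here $\tau_j=(z-\mu_j)^{-1}$, and the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^M$ or $\mathbb C^M$, independent of $h$ and the $\mu_j$. For $y=\Im z>0$ the Hermitian part of $1+F$ is at least $1/2$, so $\|(1+F)^{-1}\|\le2$.

Let $m(z)=\int\nu(x)(z-x)^{-1}dx$, so that $m+1/m=z$, $|m|\le1$ and $\Im m<0$. Replacing $h$ by $0$ and $\Sigma$ by $m$ turns $F$ into $\varphi=\diag(\varphi_c)$, with $\varphi_c=(1/m-i\gamma_c)/2i\gamma_c$. It turns $S$ into a diagonal matrix $S_0$, with $|S_{0,c}(E)|^2=1-T_c(E)$. The identity $z-i\omega_c=(1/m-i\gamma_c)(1+im/\gamma_c)$ shows that $|\varphi_c|\asymp|z-i\omega_c|$. By the last condition in (\ref{ass}),
\begin{equation}\label{phi}
|\varphi_c(z)|\lesssim|z|+|\omega_c|\ \text{ for }\Im z\ge0,\qquad |\varphi_c(z)|\asymp|z|+|\omega_c|\ \text{ on the arc (\ref{arc})}.
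\end{equation}

Call $z$ \emph{admissible} if $|z|\lesssim1$, $Ny\gtrsim1$ and $\dist(z,\mathbb R\setminus(-2,2))\gtrsim1$. For such $z$ and $m_N=N^{-1}\sum_j\tau_j$ we have
\begin{equation}\label{loc}
\langle|m_N-m|^2\rangle\lesssim(Ny)^{-2},\qquad \big\langle\sup\|F-\varphi\|^2\big\rangle\lesssim(Ny)^{-1},
\end{equation}
where the supremum is over a hyperbolic disc of any fixed radius about $z$.

The first bound is a known form of the local semicircle law, and we recall the loop-equation argument of Ref.~\onlinecite{BMP}. Put $\Pi=m_N^2-zm_N+1-M/N$. Integration by parts in the joint density of the $\mu_j$ gives
\[
\frac{\beta N^2}2\langle|\Pi|^2\rangle+\Big(1-\frac\beta2\Big)\Big\langle\bar\Pi\sum_j\tau_j^2\Big\rangle+\Big\langle\sum_j\tau_j\frac{\partial\bar\Pi}{\partial\mu_j}\Big\rangle=0 .
\]
We have $\sum_j|\tau_j|^2\le N|m_N|/y$, $|\tau_j|\le1/y$ and $|m_N|^2\lesssim1+|\Pi|$. Hence $\langle|\Pi|^2\rangle\lesssim(Ny)^{-2}\langle1+|\Pi|\rangle$, and so $\langle|\Pi|^2\rangle\lesssim(Ny)^{-2}$. The first bound follows because $(m_N-m)(m_N-1/m)=\Pi+M/N$ and $|m_N-1/m|\ge\Im(1/m)\gtrsim1$. Given the $\mu_j$, the matrix $\Sigma$ has mean $m_N$ and its entries have variance $\lesssim|m_N|/Ny$. This gives the second bound pointwise, and subharmonicity gives it for the supremum.

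Let $J=[-\ell,0]$ for a half-plane and $J=[-\ell,\ell]$ for a disc. To each edge $E$ corresponds the half-line $t\le0$ or $t\ge0$ on which $z(t)\to E$. Let $J_E$ be its intersection with $J$. On this half-line
\begin{equation}\label{geom}
\tfrac12e^{\ell-|t|}\le N\Im z(t)\le e^{\ell-|t|},\qquad |z(t)-E|\le2\Im z(t).
\end{equation}
The function $\ln\lambda_c$ is $1$-Lipschitz in the hyperbolic metric. So $b_c$ is $1$-Lipschitz; it is at most $\ell/2$ and vanishes outside $J$.

Divide $\mathbb R$ into \emph{cells} $I$ of length $\ell/\lceil\ell\rceil$, starting from $0$. For a cell with midpoint $t_I$, write $z(t_I)=x_I+iy_I$ and $d_I=\dist(t_I,\{0,\pm\ell\})$. Let $\tilde I$ be the complex disc of radius $5/4$ about $t_I$. Its image $z(\tilde I)$ has bounded hyperbolic diameter.

Put $\Lambda(t)=\diag(e^{-b_c(t)})$ and $v_0=\pi/2-1/\ell$, and let $e_c$ be the unit vectors of $\mathbb C^M$. We shall prove the following three estimates, uniformly in $t\in\mathbb R$:
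\begin{align}
\|1-\Theta(t)^\dagger\Theta(t)\|&\le O_P(1)\,e^{-\dist(t,J)},\label{tail}\\
\|\Theta(t+iv)e_c\|&\le O_P(\ell^2)\,e^{-b_c(t)}\qquad(|v|\le v_0),\label{col}\\
\|\Lambda(t)^{1/2}\Theta(t)^{-1}\Lambda(t)^{1/2}\|&\le O_P(\ell^p).\label{inv}
\end{align}
Moreover, the left side of (\ref{inv}) is $O_P(1)$ uniformly outside $J$, and uniformly on the cells with $d_I\le L$ for any fixed $L$.

To prove (\ref{tail}), write $1-S^\dagger S=(1+F^\dagger)^{-1}(1+F+F^\dagger)(1+F)^{-1}$. On the half-line of an edge $E$ we have $|E-\mu_j|\le3|z-\mu_j|$, and therefore
\[
\|1-S^\dagger S\|\lesssim N\Im z\,\Big(\frac1N+\frac1{N^2}\sum_j\frac{\|\xi_j\|^2}{(E-\mu_j)^2}\Big).
\]
The mean density of the $\mu_j$ in the bulk is $O(N)$ \cite{Mehta}. So some $\mu_j$ lies within $\epsilon/N$ of $E$ only with probability $O(\epsilon)$, and the other $\mu_j$ contribute $O(1/\epsilon)$ to the mean of the bracket. The bracket is thus $O_P(1)$, and (\ref{geom}) gives (\ref{tail}). For a half-plane and $t>0$ we use $\|1-S\|\lesssim1/\Im z$ instead.

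The bound (\ref{col}) is trivial if $b_c(t)\le2\ln\ell$. Otherwise $|z(t)|\le\ell^{-2}$ and $N\Im z(t)\ge\ell^4$. The hyperbolic distance from $z(t)$ to $z'=z(t+iv)$ is at most $\int_0^{v_0}dv/\cos v\le\ln(\pi\ell)$. All these points $z'$ are therefore admissible. They are covered by $O(\ell^2)$ hyperbolic unit discs, since a disc of radius $\ln\ell+O(1)$ has area $O(\ell)$. By (\ref{loc}), $\|F-\varphi\|\le O_P(\ell)(N\Im z')^{-1/2}$ at all of them. Using (\ref{phi}) we get
\[
\|S(z')e_c\|\le2\|F(z')e_c\|\le O_P(\ell)\lambda_c(z')\le O_P(\ell^2)\lambda_c(z(t)),
\]
which is (\ref{col}).

For (\ref{inv}), fix a tolerance $\epsilon>0$. By (\ref{tail}) we can enlarge $L$ so that, with probability at least $1-\epsilon$, $\|\Theta(t)^{-1}\|\le2$ whenever $\dist(t,J)\ge L$. There remain $O(\ell)$ cells, all with admissible images. In the rest of this argument constants may depend on $\epsilon$ and $L$.

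We first locate enough levels on both sides of $x_I$. Note that
\[
\frac r{x^2+r^2}-\frac{2r}{x^2+16r^2}\le\frac1r\,\mathbf 1_{|x|\le4r}.
\]
So the number of $\mu_j$ within $4r$ of a point $x$ is at least $Nr[\frac12\Im m_N(x+4ir)-\Im m_N(x+ir)]$. With $m$ in place of $m_N$, the bracket tends to $\pi\nu(x)/2$ as $r\to0$. By (\ref{loc}) there are thus $\nu_0>0$ and $0<r_0\le\kappa/10$, depending only on $\kappa$, with the following property. For $|x|\le2-\kappa/2$ and $1/N\le r\le r_0$, this number is at least $\nu_0Nr$ except with probability $O((Nr)^{-2})$.

Apply this with $r_I=\max\{L'/N,\min(y_I,r_0)\}\asymp y_I$ and $x=x_I\pm5r_I$. By (\ref{geom}), $\sum_I(Nr_I)^{-2}$ is small when the constant $L'$ and $N$ are large. We obtain an event ${\cal G}$ of probability at least $1-\epsilon$, depending only on the $\mu_j$. On it, for every remaining cell, each of the two intervals $x_I\pm[r_I,9r_I]$ contains at least $\nu_0Nr_I\ge8M^2$ levels.

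Fix such a cell and $t\in I$. Put $\eta=(Ny_I)^{-1/2}$ and $Z=(F-\varphi)/\eta$, evaluated at $z=z(t)$. We claim that on ${\cal G}$, given $h$ and the $\mu_j$, the matrix $Z$ has a bounded density. The underlying space is that of complex matrices for $\beta=2$, and of complex symmetric matrices for $\beta=1$.

It suffices to consider $\Sigma/\eta$. Pair its Hermitian and anti-Hermitian parts with Hermitian matrices $Y_1,Y_2$ (real for $\beta=1$), and put $|Y|^2=\|Y_1\|^2+\|Y_2\|^2$. Gaussian integration bounds the modulus of the characteristic function by
\[
\prod_j\big(1+\eta^2y_I^2\,\|Y_1\Re\tau_j+Y_2\Im\tau_j\|^2\big)^{-1/4}.
\]
Match the levels of the two intervals in pairs. For each pair,
\[
|\tau_j|,|\tau_k|\lesssim y_I^{-1},\qquad |\Im(\tau_j\bar\tau_k)|=\Im z\,|\mu_j-\mu_k|\,|\tau_j\tau_k|^2\gtrsim y_I^{-2}.
\]
So one member of the pair satisfies $y_I^2\|Y_1\Re\tau+Y_2\Im\tau\|^2\ge|Y|^2/C$, for a constant $C$. By Bernoulli's inequality the product is at most
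\[
(1+\eta^2|Y|^2/C)^{-\nu_0Nr_I/4}\le(1+|Y|^2/C')^{-2M^2}.
\]
This is integrable in real dimension at most $2M^2$, which proves the claim.

For $\rho\ge1$, let ${\cal F}_I$ be the event that $\|F-\varphi\|\le\rho\eta$ on $z(\tilde I)$. By (\ref{loc}) it fails with probability $O(\rho^{-2})$. Put $V=\lambda^{-1/2}F\lambda^{-1/2}$, with $\lambda=\diag\lambda_c(z(t_I))$. On ${\cal F}_I$ we have $\|V\|\lesssim\rho$ throughout $\tilde I$. Hence $\det V$ and its derivative are $O(\rho^M)$ on $I$.

At the point $t$, call channel $c$ small if $|\varphi_c|<2\rho\eta$, and large otherwise. By (\ref{phi}), $\lambda_c\lesssim\rho\eta$ for small channels and $\lambda_c\lesssim|\varphi_c|$ for large ones. If the large-channel block of $Z$ has norm at most $\rho$, the corresponding minor of $\varphi+\eta Z$ has modulus at least $2^{-M}\prod_{c\ \rm large}|\varphi_c|$. Now $\det V$ is affine in each entry $Z_{cc}$ with $c$ small. By the preceding bounds, the coefficient of the product of these entries has modulus $\gtrsim\rho^{-M}$.

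Integrate over these entries one at a time, using
\[
\int_{|\zeta|\le\rho}|a\zeta+a'|^{-3/2}d^2\zeta\le4\pi\rho^{1/2}|a|^{-3/2},
\]
and then over the other entries. The density bound gives $\langle|\det V(t)|^{-3/2}\mathbf 1_{{\cal G}\cap{\cal F}_I}\rangle\lesssim\rho^p$. If $\delta=\min_I|\det V|$, then on ${\cal F}_I$ we have $|\det V|\le2\delta$ on a subinterval of length $\gtrsim\delta\rho^{-M}$. So $\delta^{-1/2}\lesssim\rho^M\int_I|\det V|^{-3/2}dt$. By Cramer's rule,
\[
\Big\langle\sup_I\|V^{-1}\|^{1/2}\,\mathbf 1_{{\cal G}\cap{\cal F}_I}\Big\rangle\lesssim\rho^p .
\]
Since $S^{-1}=1+F^{-1}$, the left side of (\ref{inv}) is $\lesssim1+\|V^{-1}\|$ on $I$. Taking $\rho=\ell$ and summing over the cells proves (\ref{inv}). On a bounded number of cells we can take $\rho$ to be a large constant, which proves the additional $O_P(1)$ statement.

Let $X_J$ be the integral (\ref{Q}) restricted to $J$. By (\ref{Gram}), $\|A(t)\|_2^2=\|B(t)\|_2^2=\Tr(1-\Theta^\dagger\Theta)/4\pi$. Equation (\ref{tail}) and the bound on $\Theta^{-1}$ outside $J$ therefore give
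\begin{equation}\label{XJ}
\|X-X_J\|_1=O_P(1).
\end{equation}

\emph{Proof of Theorem 1.} Write $|S_{0,c}(E)|=e^{-a_c(E)}$, so that $a_c=-\frac12\ln(1-T_c)$ and $\sinh a_c=(g_c^2-1)^{-1/2}$. By hypothesis $a_c=O(1)$, and (\ref{phi}) gives $|E|+|\omega_c|\gtrsim1$ at the edges. The minimum of $|z|$ on $\partial D$ is attained at an edge, so $b_c=O(1)$ as well.

For a cell $I\subset J_E$ put $\epsilon_I=\sup_{\tilde I}\|\Theta-S_0(E)\|$. We have $\|S-S_0\|\le4\|F-\varphi\|$ and $\|S_0(z)-S_0(E)\|\lesssim|z-E|$. By (\ref{loc}) and (\ref{geom}),
\begin{equation}\label{eps}
\langle\epsilon_I\rangle\lesssim(Ny_I)^{-1/2}+y_I\lesssim e^{-d_I/2}.
\end{equation}
So $\Theta^{-1}$ is bounded by a constant on all cells in $J$ with $d_I>L$, except with probability $O(e^{-L/2})$. The other cells are covered by the statement following (\ref{inv}). Thus $\sup_t\|\Theta(t)^{-1}\|=O_P(1)$.

Let $U=(A,B)$, restricted to $L^2(J;\mathbb C^{2M})$, and put
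\[
\mathsf G=U^\dagger U,\qquad \mathsf T=\begin{pmatrix}0&\Theta^{-1}\\(\Theta^{-1})^\dagger&0\end{pmatrix}.
\]
Then $X_J+X_J^\dagger=U\mathsf TU^\dagger$ has the same non-zero eigenvalues as $\mathsf G^{1/2}\mathsf T\mathsf G^{1/2}$. Define $\mathsf T_0$ by replacing $\Theta$ with $S_0(E)$ on $J_E$. Define $\mathsf G_0$ as the direct sum, over the edges, of the operators on $J_E$ with kernel
\[
\diag(T_1,\dots,T_M,T_1,\dots,T_M)(E)\sum_{r\in\mathbb Z}\mathsf c(t-t'+r\ell).
\]
Both $\mathsf G$ and $\mathsf G_0$ are non-negative and have norm at most $1$.

By (\ref{Gram}), the kernel of $\mathsf G-\mathsf G_0$ on $I\times I'$ extends analytically in $t'$ to the disc $|t'-t_{I'}|\le1$. There it is $O(\delta_{II'})$, where
\[
\delta_{II'}=(\epsilon_I+\epsilon_{I'})e^{-|t_I-t_{I'}|/2}+e^{-(d_I+d_{I'})/2}.
\]
The second term accounts for $r\ne0$ and for cells belonging to different edges. At the removable singularity $t'=t$ we have used Cauchy's estimate in $\tilde I'$.

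Since $I'$ has half-length at most $1/2$, Taylor expansion in $t'$ writes this block as a sum of operators of rank at most $2M$ and norm $O(2^{-k}\delta_{II'})$, $k\ge0$. By (b) and (\ref{eps}),
\[
\|\mathsf G^{1/2}-\mathsf G_0^{1/2}\|_1\lesssim\sum_{I,I'}\delta_{II'}^{1/2}\lesssim1+\sum_I\epsilon_I^{1/2}=O_P(1).
\]
Next, $\|\mathbf 1_I\mathsf G_0^{1/2}\|_2^2\lesssim1$ for each cell, so
\[
\|\mathsf G_0^{1/2}(\mathsf T-\mathsf T_0)\mathsf G_0^{1/2}\|_1\lesssim\sup_t\|\Theta^{-1}\|\sum_I\epsilon_I=O_P(1).
\]
Hence $\mathsf G^{1/2}\mathsf T\mathsf G^{1/2}$ is within $O_P(1)$ of $\mathsf G_0^{1/2}\mathsf T_0\mathsf G_0^{1/2}$ in trace norm. The latter operator is diagonalised by Fourier series. Its positive eigenvalues are $\sinh a_c(E)/\cosh(2\pi^2j/\ell)$, $j\in\mathbb Z$.

Replacing the values $2|j|=0,2,2,4,4,\dots$ by $1,2,3,4,5,\dots$ changes this list by $O(1)$ in $l^1$, by monotonicity. Now (a) and (\ref{XJ}) give (\ref{res1}). Equations (\ref{power}) and (\ref{sumrule}) follow from (\ref{def}) by comparing monotone sums with the integrals
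\[
\int_0^\infty\ln\Big(1+\frac{\sinh^2a}{\cosh^2x}\Big)dx=a^2,\qquad\int_0^\infty\frac{dx}{\cosh^2x}=1 .
\]
To verify the first, note that the $a$-derivative of its integrand is $\tanh(x+a)-\tanh(x-a)$.

\medskip\emph{Proof of Theorem 2.} We work on an event of probability tending to one, on which the $O_P$ factors in (\ref{col}) and (\ref{inv}) are at most $\ell^p$, and $\|X-X_J\|_1\le\ell$. By (\ref{AB}), $q_1\le2\|X\|\le\ell^pe^{\max b_c}$, which gives the bound on $\sigma_1$.

For (\ref{res2}) we use the coherent-state method of Berezin and Lieb \cite{BL}. The states
\[
\psi(s)=\pi^{-1/4}e^{iks-(s-t)^2/2}e_c
\]
resolve the identity with respect to $\sum_c\iint dt\,dk/2\pi$. For a self-adjoint $\mathsf Y$ and a convex $f\ge0$, Jensen's inequality gives
\begin{equation}\label{BL}
\Tr f(\mathsf Y)\ge\sum_c\iint f(\langle\psi|\mathsf Y|\psi\rangle)\,\frac{dt\,dk}{2\pi}.
\end{equation}
For concave $f\ge0$ the inequality is reversed.

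We begin with the upper bound. Let $\hat b_c(t)=b_c(t)-\dist(t,J)$, and let $\tilde b_c$ be its convolution with a standard Gaussian. As $\hat b_c$ is Lipschitz, $\tilde b_c$ is entire and $\tilde b_c(t+iv)=\hat b_c(t)+O(1)$ for $|v|\le\pi/2$. With $\Omega=\diag(e^{\tilde b_c/2})$ we have
\[
X_J=(A\Omega)\,(\mathbf 1_J\Omega^{-1}\Theta^{-1}\Omega^{-1})\,(B\Omega)^\dagger .
\]
The middle factor has norm at most $\ell^p$ by (\ref{inv}). By (\ref{AB}), $s_j(A\Omega)^2$ and $s_j(B\Omega)^2$ are at most $s_j(\Omega\mathsf C\Omega)$. For $u\ge0$ we have $(\ln\sigma_j-u)_+\le\ln(1+e^{-u}q_j)$. So (a) and (c) give
\[
\sum_j(\ln\sigma_j-u)_+\le\Tr\ln(1+\ell^pe^{-u}\,\Omega\mathsf C\Omega)+2\ell .
\]
Since $\mathsf C\le e^{\mp\pi\hat k}$, choosing the sign according to that of $k$ gives
\[
\langle\psi|\Omega\mathsf C\Omega|\psi\rangle\le\|(\Omega\psi)(\cdot\pm i\pi/2)\|^2\lesssim e^{\hat b_c(t)-\pi|k|}.
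\]
Now apply the concave form of (\ref{BL}), and use
\[
\int\ln(1+e^{x-\pi|k|})\frac{dk}{2\pi}\le\frac{x_+^2}{2\pi^2}+\min(1,e^x)
\]
with $x=\hat b_c(t)-u+O(\ln\ell)$. As $|J|\le2\ell$ and $b_c\le\ell/2$, this proves the upper bound in (\ref{res2}).

For the lower bound we must exclude cancellations caused by the phases of $\Theta^{-1}$. This is where analyticity enters. Put
\[
\mathsf C_1=[2\cosh(\pi\hat k/2)]^{-1},\qquad \mathsf K=\mathsf C_1\Theta^{-1}\mathsf C_1,\qquad \mathsf Y=(1+\mathsf K\mathsf K^\dagger)^{-1}.
\]
Since $\mathsf C_1^2\le\mathsf C$, Eq.~(\ref{Hank}) gives $s_j(\mathsf K)\le\sigma_j+1$. The row operator $\mathsf Y^{1/2}(\mathsf K,1)$ has norm $1$, so for every vector $\chi$
\begin{equation}\label{var}
\langle\psi|\mathsf Y|\psi\rangle\le\|\chi\|^2+\|\psi-\mathsf K\chi\|^2 .
\end{equation}

To choose $\chi$, consider
\[
\Psi(s)=(\Theta\mathsf C_1^{-1}\psi)(s)=\Theta(s)\,[\psi(s+i\pi/2)+\psi(s-i\pi/2)].
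\]
This function is analytic, with Gaussian decay, in $|\Im s|\le v_0$. By (\ref{col}) and the Lipschitz property of $b_c$,
\[
\|e^{v_0|\hat k|}\Psi\|\le\|\Psi(\cdot+iv_0)\|+\|\Psi(\cdot-iv_0)\|\le\ell^pe^{\pi|k|-b_c(t)} .
\]
Take $\chi=\mathsf C_1^{-1}\mathbf 1_{|\hat k|\le\ell}\Psi$. Since $\pi/2-v_0=1/\ell$, we have $\|\chi\|\le2e\,\|e^{v_0|\hat k|}\Psi\|$. Moreover $\psi-\mathsf K\chi=\mathsf C_1\Theta^{-1}\mathbf 1_{|\hat k|>\ell}\Psi$, and so by (\ref{inv})
\[
\|\psi-\mathsf K\chi\|\le\ell^pe^{\ell/2}e^{-v_0\ell}\|e^{v_0|\hat k|}\Psi\|\le\ell^p\|e^{v_0|\hat k|}\Psi\| .
\]
Thus (\ref{var}) yields $\langle\psi|\mathsf Y|\psi\rangle\le\ell^{2p}e^{2\pi|k|-2b_c(t)}$.

Apply (\ref{BL}) to the convex non-increasing function $f(x)=(-\frac12\ln x-u-\ln3)_+$. Because $1+(\sigma_j+1)^2\le9\sigma_j^2$, we obtain
\[
\sum_j(\ln\sigma_j-u)_+\ge\Tr f(\mathsf Y)\ge\sum_c\iint\big(b_c(t)-\pi|k|-u'\big)_+\frac{dt\,dk}{2\pi}
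=\frac1{2\pi^2}\sum_c\int(b_c-u')_+^2\,dt,
\]
where $u'=u+p\ln\ell+\ln3$. This completes the proof of (\ref{res2}).

In the two special cases, $b_c=O(1)$ on $J$ for the imperfect channels. For the perfect ones $b_c=b+O(1)$ on $J$, where
\[
b(t)=\tfrac12(\ell-|t|)\quad\text{(disc)},\qquad b(t)=\min\{\tfrac12(\ell+t),-t\}\quad\text{(half-plane)}.
\]
The integrals of $b^2$ over $J$ are $\ell^3/6$ and $\ell^3/27$. Setting $u=0$ in (\ref{res2}) gives the formulas for $\ln K_D$.

The left side of (\ref{res2}) is convex in $u$, with right derivative $-\#\{j:\ln\sigma_j>u\}$. Taking difference quotients, we find for every $\epsilon>0$, uniformly in $u\ge\epsilon\ell$,
\[
\#\{j:\ln\sigma_j>u\}=\frac{M_0}{\pi^2}\int_J(b-u)_+\,dt+o_P(\ell^2).
\]
The integral equals $2(\ell/2-u)_+^2$ for the disc and $\frac32(\ell/3-u)_+^2$ for the half-plane. Inverting this relation, and using $\sigma_j\ge1$ and the bound on $\sigma_1$, gives the formulas for the angles in (\ref{disc}) and (\ref{half}).

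\medskip
To summarise, we have determined the collective non-orthogonality of the resonance states in a large window satisfying (\ref{ass}), for any fixed number of channels, with and without time-reversal invariance. The Petermann factor of the filled window obeys a power law at imperfect coupling and grows as the exponential of a cubed logarithm at perfect coupling. These are statements about typical samples, and we make no claim about the moments of $K_D$. It would be interesting to find the limiting distribution of $K_D/n^\alpha$, if it exists, and the fluctuations around (\ref{disc}). The case of a number of channels growing with $N$ also remains open.

\end{document}
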